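# Rotating Dependency Classes Are Optimal for Multi-Agent Planning under Recurrent Local LTL Specifications, Assuming SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that are modeled as strongly connected transition systems, can wait, and have individual LTL tasks that request services of other agents. A common remedy for state explosion is to plan for small classes of agents. We determine what this remedy can guarantee, and whether any other algorithm can guarantee more, for recurrent tasks (always eventually a co-safe formula) with demanded frequencies.

Let $\rho_k$ be the largest probability with which a random partition into classes of at most $k$ agents can keep each agent together with all agents it depends on. For every fixed dependency structure with $\rho_k>0$ we give a finite horizon planner with running time $n^k$, where $n$ is the size of one agent with its task automaton. This bound omits factors polynomial in $1/\varepsilon$, the agents' diameters, the demanded periods and the label lengths. If the demands can be met at all, the plan satisfies all tasks for arbitrary positive action durations. When durations are at most one, it gives every agent a share $(1-\varepsilon)\rho_k$ of its demand. Conversely, under the Strong Exponential Time Hypothesis (SETH), any share above $\rho_k$ requires exponent at least $k+1$, for every dependency structure and every $k$.

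Hence the optimal exponent for a share $1-\varepsilon$ is $\Theta(1/\varepsilon)$ on large rings, $\Theta(1/\varepsilon^2)$ on large toroidal grids and $\Theta(2^{1/\varepsilon})$ on large binary trees. For arbitrary fixed LTL formulas we prove analogous matching bounds on the weight of the tasks that can be satisfied together.

**Key words:** temporal logic, multi-agent planning, decomposition, synchronization, approximation, computational complexity.

## 1 Introduction

Temporal logic is a standard language for long-term robot missions. A controller is typically obtained by abstracting each robot to a finite transition system, computing a discrete plan, and tracking that plan with low-level feedback. We study the discrete stage in the bottom-up model of Tumova and Dimarogonas [23]. Each agent has its own formula of Linear Temporal Logic (LTL), the formula may ask for simultaneous services of other agents, and action durations are not known in advance. In a warehouse, for instance, a carrier may have to load pallets with a lifter, while the lifter must have its own work inspected by a third robot.

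Exact planning for agents linked by such requests uses a product whose size is exponential in their number. The remedy of [23] is to plan over a finite horizon for small dependency classes that change over time. That method neither bounds the class size nor compares its plans with the best possible ones, and optimality is left there for future work. Two questions remain. How much can be guaranteed with classes of at most $k$ agents? Could a different algorithm guarantee more in the same time?

Our contribution is a matching answer to both questions for recurrent tasks with demanded frequencies. It is given by one number, $\rho_k(D)$, which depends only on the structure $D$ recording who depends on whom.

- Rotating classes of size at most $k$ give **every** agent a share $(1-\varepsilon)\rho_k(D)$ of any jointly achievable demand. The running time has exponent $k$, and agents synchronize only inside classes (Theorem 1).
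- Under SETH, **no** algorithm with exponent below $k+1$ guarantees a share above $\rho_k(D)$. This holds for each fixed $D$ and $k$ (Theorem 2).
- Under the weaker Exponential Time Hypothesis (ETH), a family of teams admits polynomial-time planning with share arbitrarily close to one exactly when $\rho_k\to1$ uniformly on the family (Corollary 1).
- For arbitrary fixed LTL formulas, matching bounds of the same kind hold for the weight of satisfied tasks, with a different parameter (Theorem 3).

As in [23], the transition systems are strongly connected and have silent self-loops. Frequencies are guaranteed for durations of at most one time unit. Running times may depend polynomially on the diameters and on the demanded periods.

Planning from local LTL tasks has been decomposed through fixed dependency clusters [9], through reduced products [22], and through request and reply protocols for recurring tasks [18]. Optimal plans for a global formula are computed in [25] on a model of the whole team, and [1] composes independently designed policies for qualitative objectives. The recent survey [24] still names scalability as the main challenge. In classical multi-agent planning, bounded treewidth helps when few interactions are needed [5]. For constraint satisfaction, fractional treewidth-fragility [7,8] yields approximation schemes [20]. In our problem small treewidth is not enough, and trees are exponentially harder than grids. On the side of lower bounds, intersection of finite automata is PSPACE-complete [13], and its maximization version is hard to approximate [6]. For $k$ automata it needs exponent $k$ under SETH [17] (see also [15]). We know of no earlier result that identifies the best guarantee for a given dependency structure and exponent.

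Several ingredients are borrowed. Rotating partitions come from the shifting technique [3] and its use in network scheduling [12]. Backlog weights come from approachability [4] and max-weight scheduling [21]. The lower bound uses Reed–Solomon codes [19] as fingerprints, in the spirit of [16].

Sec. 2 fixes notation and Sec. 3 states the problem. Sec. 4 presents the planner. Sec. 5 proves its guarantee and its optimality. Sec. 6 evaluates the trade-off for several teams, and Sec. 7 concludes.

## 2 Preliminaries

A *factor* of a word is a contiguous subword. For a vector $b$, $b^+$ is its coordinatewise positive part. For weights $y$ and a set $X$, we write $y(X)=\sum_{i\in X}y_i$.

A *transition system* (TS) $\mathcal T$ has finitely many states, an initial state, and deterministic transitions labeled by actions. A *trace* is an infinite path from the initial state. We write $|\mathcal T|$ for the number of transitions, and likewise for automata. Transitions of automata over sets of propositions carry Boolean formulas, called *guards*.

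We use LTL with the operators $\mathsf X,\mathsf U,\mathsf F,\mathsf G$. Every formula has an equivalent Büchi automaton. Nonemptiness of a generalized Büchi automaton can be decided, with an ultimately periodic witness, in linear time for a fixed number of acceptance sets [2].

A formula $\psi$ is *co-safe* if each word satisfying it has a *good prefix*, that is, a prefix all of whose extensions satisfy $\psi$. There is then a finite automaton that accepts only nonempty good prefixes and accepts some prefix of every word satisfying $\psi$ [14]. A word satisfies $\mathsf{GF}\psi$ if and only if it has infinitely many disjoint factors accepted by this automaton.

ETH states that, for some $\eta>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\eta v})$ [11]. From SETH [11] we use only this consequence: for no $\eta>0$ can satisfiability of CNF formulas with $v$ variables and $c$ clauses be decided in time $2^{(1-\eta)v}\mathrm{poly}(v,c)$. Running times refer to a word RAM.

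## 3 Problem Formulation and Approach

**Action Execution.** The agents are $\mathcal N=\{1,\dots,N\}$. Agent $i$ is a strongly connected TS $\mathcal T_i$ with a self-loop *stay* in every state. Each execution of an action has an unknown positive duration. We exclude zero durations so that an agent starts at most one action at any instant.

**Synchronization.** Before an action, agent $i$ may request $\mathit{sync}(C)$ for a set $C\ni i$, as in [23, Remark 1]. It then waits until all members of $C$ have made the corresponding request, and they start their next actions together. Without a request it starts its next action immediately. All agents begin at time $0$. A *plan* consists of a trace and a sequence of requests for each agent.

**Services.** Agent $i$ has a set $\Pi_i$ of services, and these sets are disjoint. An action is either *silent* or provides a subset of $\Pi_i$ at the instant when it starts. This information is its *label*. The action *stay* is silent.

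**Specifications.** Agent $i$ has a set $D_i\ni i$ of agents and an LTL formula $\phi_i$ over $\bigcup_{j\in D_i}\Pi_j$. We call $D=(D_1,\dots,D_N)$ the *dependency structure*.

**Definition 1 (Local satisfaction [23]).** The *local word* of agent $i$ has one letter for each non-silent action of $i$. This letter is the set of services provided by the agents in $D_i$ at the instant when that action starts. The formula $\phi_i$ is *locally satisfied* if the local word is infinite and satisfies $\phi_i$.

Except in Sec. 5.3, tasks are *recurrent*: $\phi_i=\mathsf{GF}\psi_i$, where $\psi_i$ is co-safe and is given by an automaton $\mathcal B_i$ as in Sec. 2. A *job* of $i$ is a factor of its local word accepted by $\mathcal B_i$. Let $\mathrm{cnt}_i(t)$ be the largest number of disjoint jobs among the letters produced before time $t$. The *frequency* of $i$ is $\liminf_{t\to\infty}\mathrm{cnt}_i(t)/t$.

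**Definition 2 (Guaranteed and achievable frequencies).** Let $\lambda\in(0,1]^N$. A plan *guarantees* $\lambda$ if

1. for all positive durations it is deadlock-free and locally satisfies every $\phi_i$, and
2. for all durations in $(0,1]$, each agent $i$ has frequency at least $\lambda_i$.

In a *lockstep execution*, every agent follows a trace and starts one action at each time $0,1,2,\dots$. The vector $\lambda$ is *achievable* if some lockstep execution gives each agent $i$ frequency at least $\lambda_i$.

**Lemma 1.** *Some plan guarantees $\lambda$ if and only if $\lambda$ is achievable.*

**Proof.** Run a plan with all durations equal to one. All actions then start at integer times. Filling the waiting periods with *stay* gives a lockstep execution with the same local words and frequencies.

Conversely, put $\mathit{sync}(\mathcal N)$ before each step of a lockstep execution. The local words then do not depend on the durations, and step $t$ starts by time $t$ if all durations are at most one. Positive frequency implies $\phi_i$. ∎

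The first half of the proof applies equally to schemes that choose actions and requests online. Achievability is therefore a benchmark for all of them.

**Problem 1.** Given the agents, their recurrent tasks, and rational demands $\lambda\in(0,1]^N$, either return a plan that guarantees $\theta\lambda$, or correctly report that $\lambda$ is not achievable.

An algorithm that solves Problem 1 for a given $\theta\in(0,1]$ is a *$\theta$-planner*. We measure its running time by three quantities:

- $n=\max_i|\mathcal T_i|\,|\mathcal B_i|$, the size of one agent;
- $\tau$, the least integer bounding all diameters of the $\mathcal T_i$ and all periods $1/\lambda_i$;
- $\ell$, the largest encoding length of a single label, guard or demand.

Our approach is to split the team into classes, plan for each class over a finite horizon, and then change the split. The following number measures how well this can be done.

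**Definition 3 (Partition value).** A *$k$-partition* is a partition $P$ of $\mathcal N$ into classes of at most $k$ agents. It *serves* $i$ if $D_i$ lies inside one class, and $\mathrm{srv}(P)$ is the set of served agents. We put
$$\rho_k(D)=\max_{\pi}\ \min_{i}\ \Pr_{P\sim\pi}[\,i\in \mathrm{srv}(P)\,]=\min_{y}\ \max_{P}\ y(\mathrm{srv}(P)).\tag{1}$$
Here $\pi$ ranges over distributions on $k$-partitions, and $y$ over probability vectors on $\mathcal N$. The second equality is the minimax theorem.

**Example 1.** The three robots of [23] have $D_1=\{1,2\}$, $D_2=\{2,3\}$ and $D_3=\{3\}$. No 2-partition serves both 1 and 2. Alternating between $\{1,2\},\{3\}$ and $\{1\},\{2,3\}$ serves each agent at least half of the time. Hence $\rho_2(D)=1/2$.

## 4 Problem Solution

### 4.1 Rotating Dependency Partition

A *schedule* is a list $P_1,\dots,P_m$ of $k$-partitions. Its *value* is the smallest fraction of the list that serves any one agent. The linear program (1) has a rational optimum, so some schedule has value exactly $\rho_k(D)$. It depends only on $D$ and $k$ and can be computed once.

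For growing teams we also need an efficient construction. It uses the following standard backlog argument [4,21], which we will apply again inside each class.

**Lemma 2.** *Let $a,x^1,\dots,x^R\in[0,H]^p$. Put $b^0=0$ and $b^r=(b^{r-1}+a-x^r)^+$. If $b^{r-1}\cdot x^r\ge b^{r-1}\cdot a$ for all $r$, then for every $i$*
$$\frac1R\sum_{r=1}^R x^r_i\ \ge\ a_i-H\sqrt{p/R}.$$

**Proof.** We have
$$\|b^r\|^2\le\|b^{r-1}\|^2+2b^{r-1}\cdot(a-x^r)+pH^2\le\|b^{r-1}\|^2+pH^2.$$
Thus $b_i^R\le H\sqrt{pR}$. Also $b^R_i\ge Ra_i-\sum_r x_i^r$. ∎

**Lemma 3.** *Suppose that $|D_i|\le d$ for all $i$, and let $\gamma$ be a fixed rational with $0<\gamma\le1-d(1-\rho_k(D))$. A schedule of value at least $\gamma-\varepsilon$ can be computed in time $N^{O(k)}\mathrm{poly}(1/\varepsilon)$.*

**Proof.** We first show how to find, for any weights $y\ge0$, a $k$-partition serving weight at least $\gamma\,y(\mathcal N)$. We choose classes one at a time. Call $i$ *alive* if $D_i$ is disjoint from the classes chosen so far. Say that a set $C$ *touches* $i$ if it meets $D_i$.

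Suppose the alive weight $w$ is positive. By (1), some $k$-partition serves alive weight $(1-u)w$ with $u\le1-\rho_k(D)$. Remove the agents already used from its classes. Summed over these classes, the alive weight served is $(1-u)w$, and the alive weight touched is at most $(1-u+du)w$. The ratio is at least $1-du\ge\gamma$.

So some set of at most $k$ unused agents touches positive alive weight and serves at least a fraction $\gamma$ of it. Find such a set by enumeration and make it a class. Exactly the touched agents cease to be alive. When $w=0$, finish with singletons. The served weight is at least $\gamma\,y(\mathcal N)$.

Now apply Lemma 2 with $p=N$, $H=1$, $a=(\gamma,\dots,\gamma)$ and $R=\lceil N/\varepsilon^2\rceil$. Take $x^r$ to be the indicator vector of the agents served by the partition found for $y=b^{r-1}$. ∎

### 4.2 Finite Horizon Planning

Fix a class $C$ with $|C|\le k$ and a horizon $H$. Let $U(C)=\{i: D_i\subseteq C\}$. The other members of $C$ act only as helpers.

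**Definition 4 (Fragment and yield).** A *fragment* of $C$ consists of a path with $H$ actions in each $\mathcal T_j$, $j\in C$, starting in arbitrary states. Executed in lockstep, it produces a finite local word for each $i\in U(C)$. Its *yield* is the vector $x\in\{0,\dots,H\}^{U(C)}$, where $x_i$ is the largest number of disjoint jobs in that word.

**Lemma 4.** *Given $b\ge0$, a fragment maximizing $b\cdot x$ can be found with $(5n)^k\,\mathrm{poly}(k,H,\ell)$ arithmetic operations.*

**Proof.** Turn $\mathcal B_i$ into a monitor as follows. Add an initial state *idle* with a self-loop on all letters. Copy the transitions leaving the old initial state so that they also leave *idle*. Then copy each transition entering an accepting state so that it enters *idle* instead, and give these last copies reward one. The monitor has at most $5|\mathcal B_i|$ transitions. Its largest total reward on a word is the largest number of disjoint jobs in that word.

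Form the product of the $\mathcal T_j$, $j\in C$, and the monitors of $U(C)$. An edge selects one transition of each $\mathcal T_j$. For each $i\in U(C)$ whose transition is non-silent, it also selects a monitor transition enabled by the joint services. The other monitors do not move. There are at most $(5n)^k$ edges.

Weight the rewards of monitor $i$ by $b_i$. By dynamic programming, find a heaviest path with $H$ edges that starts with all monitors idle. Its projection is the required fragment. ∎

The next lemma compares one class with the best behavior of the whole team.

**Lemma 5.** *If $\lambda$ is achievable, then for every $b\ge0$ some fragment of $C$ has*
$$b\cdot x\ge\sum_{i\in U(C)}b_i(H\lambda_i-1).$$

**Proof.** Take a lockstep execution achieving $\lambda$. Cut its first $ZH$ steps into $Z$ windows of length $H$ and restrict them to $C$. This gives $Z$ fragments. The letters of each $i\in U(C)$ are unchanged by the restriction, because $D_i\subseteq C$.

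Each cut destroys at most one member of a family of disjoint jobs of $i$. So the yields of $i$ sum to at least $\mathrm{cnt}_i(ZH)-Z$. The maximum of $b\cdot x$ over all fragments is therefore at least $\sum_i b_i(\mathrm{cnt}_i(ZH)/Z-1)$. Let $Z\to\infty$. ∎

### 4.3 Infinite Horizon Execution

Each class solves a sequence of finite horizon problems. An agent that falls behind its target builds up a backlog, which raises its priority in the next problem.

**Algorithm 1.** The input is an instance of Problem 1, a schedule $P_1,\dots,P_m$, and $\varepsilon\in(0,1)$.

1. Set $H=\lceil4\tau/\varepsilon\rceil$, $R=kH^2$ and $a_i=\lfloor H\lambda_i\rfloor-1$.
2. For each class $C$ in the schedule, set $b=0$, with vectors indexed by $U(C)$. For $r=1,\dots,R$:
   - find a fragment $F_{C,r}$ whose yield $x$ maximizes $b\cdot x$;
   - if $b\cdot x<b\cdot a$, report that $\lambda$ is not achievable and stop;
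   - set $b:=(b+a-x)^+$.
3. Return the plan that cycles forever through the $Rm$ *windows* $(r,s)$, where $1\le r\le R$ and $1\le s\le m$. In window $(r,s)$, each agent in each class $C\in P_s$ performs $\tau+H$ actions:
   - first it moves to its start state in $F_{C,r}$, padding with *stay* to exactly $\tau$ actions;
   - then it executes its path in $F_{C,r}$, requesting $\mathit{sync}(C)$ before exactly those steps in which some member of $C$ is non-silent.

Each agent keeps track of the windows by counting its own actions. No clock and no team-wide synchronization are needed.

## 5 Solution Analysis and Discussion

### 5.1 Correctness and Complexity

**Lemma 6.** *For all positive durations, the plan of Algorithm 1 is deadlock-free, and during each execution of $F_{C,r}$ every $i\in U(C)$ produces the same letters as in lockstep. If durations are at most one, every agent starts its step $t$ by time $t$, for $t=0,1,\dots$.*

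**Proof.** All members of $C$ request $\mathit{sync}(C)$ at the same step numbers. So once all agents have finished step $t-1$, all requests at step $t$ are answered. Induction on $t$ gives deadlock freedom and the time bound.

A non-silent action of $i\in U(C)$ within the fragment follows a synchronization of $C\supseteq D_i$. At that instant each $j\in D_i$ starts its action for the same step, and no other action. ∎

**Theorem 1.** *Given a schedule of $m$ $k$-partitions with value $\rho>0$, Algorithm 1 is a $(1-\varepsilon)\rho$-planner. Its running time is*
$$mN\,(5n)^k\,\mathrm{poly}(k,\tau,\ell,1/\varepsilon).$$
*In particular, for fixed $D$, $k$ and $0<\theta<\rho_k(D)$, there is a $\theta$-planner with running time $n^k\mathrm{poly}(\tau,\ell)$.*

**Proof.** Since $a_i\le H\lambda_i-1$, Lemma 5 shows that a report in step 2 is correct.

Suppose there is no report. We have $H\lambda_i\ge4$, so $0\le a_i\le H$. Apply Lemma 2 with $p\le k$ and $R=kH^2$. The average yield of $i\in U(C)$ over $F_{C,1},\dots,F_{C,R}$ is at least $a_i-1\ge H\lambda_i-3>0$.

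Agent $i$ is served by at least $\rho m$ partitions. By Lemma 6, it completes at least $\rho mR(H\lambda_i-3)$ disjoint jobs in each cycle of the plan, whatever the durations. Thus $\phi_i$ is locally satisfied. A cycle has $mR(H+\tau)$ steps. So for durations at most one, the frequency of $i$ is at least
$$\rho\,\frac{H\lambda_i-3}{H+\tau}\ \ge\ \rho\lambda_i\Big(1-\frac{3\tau}H\Big)\Big(1-\frac\tau H\Big)\ \ge\ (1-\varepsilon)\rho\lambda_i .$$

There are at most $mN$ classes, and each uses Lemma 4 at most $R$ times. All backlogs are integers bounded by $RH$. The connecting paths are found by breadth-first search. ∎

### 5.2 Optimality

We now build instances in which, if a given CNF formula is unsatisfiable, every execution is nearly a rotation of $k$-partitions. The first step is a family of small automata with a gap property. A *layered automaton* for words of length $L$ is a partial deterministic automaton whose transitions lead from layer $p$ to layer $p+1$. It has a single state $q_0$ in layer $0$, and it accepts the words of length $L$ that it can read.

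**Lemma 7.** *Let $N\ge2$, $k\ge1$, and let $\Phi$ be a CNF formula with $v\ge1$ variables and $c\ge1$ clauses. Put $W=8N^2\,2^{v/(k+1)}$. There are a length $L=\mathrm{poly}(N,k,v,c)$ and languages $K_1,\dots,K_N\subseteq\{0,1\}^L$ such that:*

1. *if $\Phi$ is satisfiable, some word belongs to all $K_i$;*
2. *if $\Phi$ is unsatisfiable, no word belongs to $K_i$ for $k+1$ different indices $i$;*
3. *each $K_i$ has a layered automaton with at most $W$ states per layer, constructible in time $W\,\mathrm{poly}(N,k,v,c)$.*

**Proof.** Let $s=\lceil\log_2N\rceil$, let $\mathbb F$ be the field with $2^s<2N$ elements, and choose distinct $z_1,\dots,z_N\in\mathbb F$. Put $g=\lceil v/((k+1)s)\rceil$.

A *block* is a word of $g(k+1)s$ bits. Its first $v$ bits are an assignment for $\Phi$. We also read the whole block as the coefficients of $g$ polynomials $f_1,\dots,f_g$ over $\mathbb F$ of degree at most $k$, listed one after another. Its *$i$-th fingerprint* is $(f_1(z_i),\dots,f_g(z_i))$. By interpolation, any $k+1$ of the $N$ fingerprints determine the block.

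Let $K_i$ consist of the concatenations of $c$ blocks such that all blocks have the same $i$-th fingerprint and, for each $r$, the $r$-th block satisfies the $r$-th clause.

Repeating a satisfying block $c$ times proves (1). If a word lies in $k+1$ of the languages, all its blocks are equal, so one assignment satisfies all clauses. This proves (2).

For (3), the automaton stores the fingerprint of the first block, one accumulator in $\mathbb F$, and a flag for the current clause. Evaluation at $z_i$ is linear over $\mathrm{GF}(2)$ in the bits. So each bit adds to the accumulator an element determined by the bit and its position. At the end of each polynomial, the value is stored if this is the first block, and compared with the stored value otherwise. The accumulator is then reset. At the end of each block, the flag is tested and reset. A failed test has no transition. The number of states per layer is at most
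$$2\cdot2^{s(g+1)}\le2\cdot2^{v/(k+1)+2s}\le W.\qquad∎$$

**The Agents.** Fix $D$ and an integer $M\ge1$. The states of $\mathcal T_i$ are pairs $(p,q)$. Here $p\in\{0,\dots,ML-1\}$ is a *position*, and $q$ is either a state in layer $p\bmod L$ of the automaton for $K_i$ or a dead state. The initial state is $(0,q_0)$.

From $(p,q)$ there is one non-silent action for each bit $\beta$, and it advances the position by one modulo $ML$. If the automaton has a $\beta$-transition from $q$, the action follows it and is called *good*. Otherwise it leads to the dead state. Whenever the new position is a multiple of $L$, the second component is reset to $q_0$.

The services of this action encode $\beta$ and the binary digits of $p$. They also include $\mathit{good}_i$ if the action is good, $\mathit{first}_i$ if $p\equiv0\pmod L$, and $\mathit{last}_i$ if $p\equiv L-1\pmod L$.

We keep only the reachable states and add the *stay* loops. Every $ML$ non-silent actions pass through $(0,q_0)$. So $\mathcal T_i$ is strongly connected, with diameter at most $2ML$.

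**The Tasks.** Let $\mathit{ok}_i$ be the Boolean formula stating that every $j\in D_i$ provides $\mathit{good}_j$, the same bit as $i$, and the same position as $i$. Put
$$\psi_i=\mathit{first}_i\wedge\big(\mathit{ok}_i\ \mathsf U\ (\mathit{ok}_i\wedge \mathit{last}_i)\big),\qquad \lambda_i=1/L .$$
The automaton $\mathcal B_i$ accepts the words that start with $\mathit{first}_i$, end at the first occurrence of $\mathit{last}_i$, and satisfy $\mathit{ok}_i$ throughout. It has three states. Thus $n=O(MLW)$ and $\tau\le2ML$.

**Lemma 8.** *If $\Phi$ is satisfiable, then $\lambda$ is achievable. If $\Phi$ is unsatisfiable, then in every lockstep execution some agent has frequency at most $(\rho_k(D)+1/M)/L$.*

**Proof.** If $\Phi$ is satisfiable, let all agents repeatedly spell a word common to all $K_i$. Each agent completes a job every $L$ steps.

Let $\Phi$ be unsatisfiable and fix a lockstep execution. A *lap* of agent $j$ is a sequence of $L$ consecutive non-silent actions of $j$ starting at a position divisible by $L$. Its *span* is the set of integer times from its first action to its last. Distinct laps of $j$ have disjoint spans. A lap of good actions spells a word of $K_j$.

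A job of $i$ is a lap of $i$. For every $j\in D_i$, each of its actions coincides with a good action of $j$ that has the same bit and position. Call the job *tight* if, for every $j\in D_i$, these $L$ actions are consecutive among the non-silent actions of $j$. They then form a good lap of $j$, with the same word and span as the job.

*Jobs that are not tight are slow.* In such a job, some $j$ performs additional non-silent actions between two successive matched actions. The positions of these two matched actions differ by one. Hence the number of additional actions is a positive multiple of $ML$, and the span of the job has more than $ML$ elements.

*Tight jobs run in small classes.* Let $X_t$ be the set of agents that have a tight job whose span contains $t$. Consider the hypergraph with edges $D_i$, $i\in X_t$. Each agent $j$ covered by an edge has a good lap whose span contains $t$. This lap is unique, and we denote its word by $w_j\in K_j$.

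All members of one edge have the same word. So $w_j$ is constant on each connected component of the hypergraph. By Lemma 7(2), each component has at most $k$ agents. The components, together with singletons for the uncovered agents, form a $k$-partition that serves $X_t$.

*Counting.* Let $y$ attain the minimum in (1). Then $y(X_t)\le\rho_k(D)$ for all $t$. The span of a tight job has at least $L$ elements, so for every integer $T$,
$$\mathrm{cnt}_i(T)\le\frac{|\{t<T:\ i\in X_t\}|}{L}+\frac{T}{ML}.$$
Averaging with the weights $y$ gives $\sum_iy_i\,\mathrm{cnt}_i(T)/T\le(\rho_k(D)+1/M)/L$. The smallest frequency is at most the lower limit of the left-hand side. ∎

**Theorem 2.** *Fix a dependency structure $D$, an integer $k\ge1$, a number $\theta$ with $\rho_k(D)<\theta\le1$, and $\delta>0$. Under SETH, no $\theta$-planner for $D$ runs in time $n^{k+1-\delta}\mathrm{poly}(\tau,\ell)$.*

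**Proof.** Since $\rho_k(D)<1$, we have $N\ge2$. We may assume $\delta\le1$. Choose $M$ with $\rho_k(D)+1/M<\theta$, and run the planner on the instance built from $\Phi$.

If $\Phi$ is satisfiable, then $\lambda$ is achievable, so the planner returns a plan. Otherwise, by Lemmas 8 and 1, no plan guarantees $\theta\lambda$, so it cannot return one. The planner therefore decides satisfiability.

We have $n\le2^{v/(k+1)}\mathrm{poly}(v,c)$, and $\tau$ and $\ell$ are polynomial in $v$ and $c$. The total time, including the construction, is $2^{(1-\delta/(k+1))v}\mathrm{poly}(v,c)$. This contradicts SETH. ∎

For a family $\mathcal D$ of dependency structures, put $\rho(\mathcal D)=\sup_k\inf_{D\in\mathcal D}\rho_k(D)$. Call a planner for $\mathcal D$ *polynomial* if its running time is polynomial in $\tau$ and in the size of the whole instance. No schedule is supplied to it.

**Corollary 1.**

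1. *If $\rho(\mathcal D)=1$, then $\mathcal D$ has a polynomial $\theta$-planner for every $\theta<1$.*
2. *Under ETH, $\mathcal D$ has no polynomial $\theta$-planner with $\theta>\rho(\mathcal D)$.*
3. *Let $\rho<\theta$ be constants. Suppose that, given $k$, a structure $D\in\mathcal D$ with $\rho_k(D)\le\rho$ can be constructed in time $\mathrm{poly}(k)$. Then a polynomial $\theta$-planner for $\mathcal D$ implies $\mathrm P=\mathrm{NP}$.*

**Proof.** (1) Choose $d$ with $\inf_D\rho_d(D)>0$. Then $|D_i|\le d$ throughout $\mathcal D$. Choose a rational $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)(1-2\varepsilon)\ge\theta$. Then choose $k$ with $d(1-\rho_k(D))\le\varepsilon$ for all $D\in\mathcal D$. Apply Lemma 3 with $\gamma=1-\varepsilon$, followed by Theorem 1.

(2) Suppose the running time has degree $e\ge1$. For every $k$, there is $D\in\mathcal D$ with $\rho_k(D)<\theta$. The reduction for this fixed $D$ decides satisfiability in time $2^{ev/(k+1)}\mathrm{poly}(v,c)$. For large $k$ this contradicts ETH.

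(3) Use the reduction with $k=v$ and a constant $M>1/(\theta-\rho)$. Then $W\le16N^2$, so the reduction takes polynomial time. ∎

### 5.3 Arbitrary LTL Specifications

A general task may contain a safety requirement, so it cannot be suspended while the agent helps others. For such tasks we ask instead how many can be satisfied together. A set $U\subseteq\mathcal N$ is *satisfiable* if some plan, for all positive durations, is deadlock-free and locally satisfies $\phi_i$ for all $i\in U$. Given weights $y\ge0$, let $\mathrm{OPT}$ be the largest weight of a satisfiable set.

Let $G$ be the undirected graph joining $i\ne j$ when $j\in D_i$ or $i\in D_j$. A set $X$ is *$k$-clustered* if all components of $G[X]$ have at most $k$ vertices. Define
$$\sigma_k(D)=\min_y\ \max_{X\ k\text{-clustered}}y(X),$$
where $y$ ranges over probability vectors. By duality, this is the reciprocal of the fractional chromatic number of $G$ with clustering $k$ (see [8]).

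We say that $U$ is satisfiable *with free help* if its members have a lockstep execution that locally satisfies their formulas when, at every step, each $j\notin U$ shows a label of our choice among those occurring in $\mathcal T_j$.

**Lemma 9.** *Every subset of a satisfiable set is satisfiable with free help. If every component of $G[X]$ is satisfiable with free help, then $X$ is satisfiable.*

**Proof.** For the first claim, run the plan with unit durations and fill the waiting periods with *stay*.

For the second claim, fix a witness for each component. Synchronize all agents before every action, and let the components take turns, one witness step at a time. Before a step of component $U$, the agents outside $X$ move to transitions with the labels that this step requires. This is possible by strong connectivity. Meanwhile all agents of $X$ execute *stay*, so their local words do not grow. Then $U$ and the agents outside $X$ perform the step, while $X\setminus U$ stays.

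For $i\in U$ we have $D_i\cap X\subseteq U$. Hence the local word of $i$ equals that of the witness. ∎

**Theorem 3.** *Fix $D$ and $k\ge1$, and let $n=\max_i|\mathcal T_i|$.*

1. *For any fixed service sets, LTL formulas and weights, a satisfiable set of weight at least $\sigma_k(D)\,\mathrm{OPT}$ can be computed in time $O(n^k)$, together with a description of its plan.*
2. *Under SETH, there are fixed service sets, formulas and weights such that, for all $\theta>\sigma_k(D)$ and $\delta>0$, no algorithm with running time $O(n^{k+1-\delta})$ always finds a satisfiable set of weight at least $\theta\,\mathrm{OPT}$.*

**Proof.** (1) For $|U|\le k$, form the product of the TSs and the Büchi automata of $U$, with a free choice of the other agents' labels. The automaton of $i$ moves only when $i$ is non-silent. For each $i\in U$, require infinitely many such moves into accepting states. This generalized Büchi automaton has size $O(n^k)$. It is nonempty exactly when $U$ is satisfiable with free help.

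Among the constantly many $k$-clustered sets, return the heaviest one whose components all pass this test. It is satisfiable by Lemma 9. Its plan is described by the ultimately periodic witnesses and, for each helper and label, a shortest-path tree to a transition with that label.

Let $U^*$ be optimal. Apply the definition of $\sigma_k(D)$ to the weights restricted to $U^*$. It gives a $k$-clustered $X$ with $y(X\cap U^*)\ge\sigma_k(D)\,y(U^*)$. The set $X\cap U^*$ is $k$-clustered, and its components pass the test by Lemma 9.

(2) We may assume $\theta\le1$, so $N\ge2$. Use the agents of Sec. 5.2 with $M=1$. Drop the position digits from the labels and from $\mathit{ok}_i$. At the initial state, add a non-silent self-loop that provides only a new service $\mathit{rest}_i$. Put
$$\phi_i=(\mathit{ok}_i\wedge\neg \mathit{last}_i)\ \mathsf U\ (\mathit{ok}_i\wedge \mathit{last}_i\wedge\mathsf{XG}\,\mathit{rest}_i),$$
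and let $y$ attain the minimum defining $\sigma_k(D)$. The services, formulas and weights do not depend on $\Phi$.

If $\Phi$ is satisfiable, all agents spell a common word in synchrony and then rest. Thus $\mathrm{OPT}=1$.

In any execution satisfying $\phi_j$, agent $j$ performs exactly $L$ good actions, and they spell a word $w_j\in K_j$. If $\phi_i$ also holds and $j\in D_i$, the $L$ good actions of $i$ coincide with those of $j$, so $w_i=w_j$. If $\Phi$ is unsatisfiable, Lemma 7(2) therefore forces every satisfiable set to be $k$-clustered, and $\mathrm{OPT}\le\sigma_k(D)$.

So the weight of the returned set decides satisfiability. The time bound follows as in Theorem 2. ∎

## 6 Example

Consider again the dependency structure of Example 1. With products of two robots, every robot can be guaranteed any share below one half of its demand. Under SETH, a guarantee above one half requires exponent three, which is that of the full product. We now turn to large teams.

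**Proposition 1.**

1. *On a ring of $N>k$ agents with $D_i=\{i,i+1\}$,*
$$1-\tfrac1k-\tfrac1N\le\rho_k\le1-\tfrac1k .$$
2. *On a $u\times u$ toroidal grid with $u>k$, where $D_i$ consists of $i$ and its grid neighbors,*
$$1-\tfrac4{\lfloor\sqrt k\rfloor}-\tfrac4u\le\rho_k\le1-\tfrac1{\sqrt k}.$$
3. *On a complete binary tree with $h$ levels, where $D_i$ consists of $i$ and its children,*
$$1-\tfrac1{\lfloor\log_2(k+1)\rfloor}\le\rho_k\le1-\tfrac1{\log_2(k+1)}+\tfrac1h .$$

These are isoperimetric estimates of a familiar kind. The third is a variant of [8, Theorem 13].

**Proof.** (1) Cut the ring into $\lceil N/k\rceil$ arcs of at most $k$ agents and take all rotations. Conversely, each class contains an unserved agent, so uniform weights in (1) give the upper bound.

(2) Put $a=\lfloor\sqrt k\rfloor$. Make $\lceil u/a\rceil$ cuts in each direction, at most $a$ apart, and take all translations. The unserved agents lie in at most $2\lceil u/a\rceil$ rows and as many columns.

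Conversely, a class $C$ has an unserved member in each row and in each column that it meets. It meets at least $\sqrt{|C|}\ge|C|/\sqrt k$ rows, or at least that many columns. Use uniform weights again.

(3) Put $a=\lfloor\log_2(k+1)\rfloor$. Cut below every $a$-th level and take the $a$ shifts.

Conversely, fix a $k$-partition. Let $y$ be the distribution of a uniformly random vertex on a uniformly random root-to-leaf path. Break this path into segments after each unserved vertex.

Starting from the first vertex of a segment, repeatedly add both children of each served non-leaf vertex. The resulting full binary tree lies in one class, so it has at most $(k+1)/2$ leaves. The segment ends at one of these leaves, and reaches a leaf of depth $e$ with probability $2^{-e}$. The expected depth is thus the entropy of this distribution, which is at most $\log_2((k+1)/2)$.

Given the preceding segments, each segment therefore has at most $\log_2(k+1)$ vertices in expectation. So the expected number of segments is at least $h/\log_2(k+1)$. All segments but the last end in an unserved vertex. Dividing by $h$ gives the bound. ∎

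With Theorems 1 and 2, Proposition 1 determines the optimal exponent of $n$ for a share $1-\varepsilon$, under SETH and for sufficiently large teams.

| Dependency structure | Optimal exponent |
|---|---|
| Ring | $\Theta(1/\varepsilon)$ |
| Toroidal grid | $\Theta(1/\varepsilon^2)$ |
| Binary tree | $\Theta(2^{1/\varepsilon})$ |

A hierarchical team thus needs an exponentially larger exponent than a grid, although its dependency graph has treewidth one.

Corollary 1(1) covers all teams whose graphs $G$ are planar with degree at most a fixed $\Delta$. Indeed, for every $\eta>0$ there is $k$ such that each of these graphs has a random vertex set that contains each vertex with probability at most $\eta$ and whose deletion leaves components of size at most $k$ [7], [8, Theorem 20]. These components, with singletons for the deleted vertices, give $\rho_k\ge1-(\Delta+1)\eta$.

At the other extreme, let the $D_i$ be the closed neighborhoods in an explicit $\Delta$-regular expander with edge expansion $\eta>0$ [10]. For $N\ge2k$, each class $C$ has at least $\eta|C|/\Delta$ unserved members. By Corollary 1(3), any fixed share above $1-\eta/\Delta$ is NP-hard to guarantee.

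## 7 Summary and Future Work

For recurrent local tasks, finite horizon planning in rotating classes of $k$ agents gives every agent a share of its demand arbitrarily close to $\rho_k(D)$, whenever the demands are jointly achievable. Under SETH, any share above $\rho_k(D)$ costs a full additional power of $n$, on every dependency structure. For arbitrary fixed LTL formulas, the same statement holds for the weight of satisfied tasks, with $\sigma_k(D)$ in place of $\rho_k(D)$.

Our hard instances have growing agents and growing jobs, so the best trade-off for agents or jobs of constant size remains open. It would also be useful to treat action-dependent duration bounds, and to guarantee frequencies in the presence of safety requirements that couple several agents.
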